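# How Much Can Information Bottleneck Help? Optimal Generalization Bounds under Bounded Sensitivity to Nuisance Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi, Deng, Ji and Huang bound the generalization gap through three properties of a hidden layer: its information about the input, its sensitivity to nuisance variables, and its encoder's information about the training set. We determine, up to universal constants and at every sample size, the best bound that three such quantities can give for Gaussian nuisance variables and representations with Gaussian noise. Let $h$ be the bottleneck in nats, and let $\kappa$ be the Lipschitz sensitivity in units of the noise. There is a phase transition at $\kappa^2=1/2$. Below it, the worst-case gap for large $n$ is of order $e^{h/(1-2\kappa^2)}/\sqrt n$. Above it, the gap is $n^{-\beta+o(1)}$, where $\beta=(\sqrt{1+\kappa^2/4}-\kappa/2)^2<1/2$. For every $\kappa$, a small constant gap takes $e^{h+\Theta(\sqrt h)}$ samples. The upper bounds are free of dimension. The lower bounds for fixed encoders are attained by one clipped ReLU that gates a normalization layer.

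## 1 Introduction

The information bottleneck principle (Tishby et al., 1999) asks a representation $Z$ to predict the label $Y$ while retaining little about the input $X$. Shwartz-Ziv et al. (2019) proposed a quantitative reason for doing so. We measure all information in nats.

**Conjecture 1 (informal; Shwartz-Ziv et al., 2019).** *With probability $1-\delta$, the generalization gap on a sample $s$ of size $n$ satisfies*
$$\Delta(s)\le\sqrt{\frac{e^{I(X;Z)}+\log(2/\delta)}{2n}}.$$

This needs further assumptions, even when the encoder is fixed. Hafez-Kolahi et al. (2019) showed that entropy $h$ and accuracy $\epsilon$ can require about $e^{h/\epsilon}$ samples, because a rare part of the distribution may carry all of the information.

Kawaguchi et al. (2023) brought in a new ingredient. They generate $X$ from $Y$ and $m$ nuisance variables, and they track the *sensitivity* of the representation to those variables. For an encoder $\phi^S$ learned from a sample $S$, their bound has the form
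$$\Delta(s)\le G_3\sqrt{\frac{I(X;Z|Y)+I(\phi^S;S)+G_2}{n}}+\frac{G_1}{\sqrt n},\tag{1}$$
where $G_2$ contains the sensitivity times $\sqrt{m\ln n}$. For continuous representations, they propose binning or injecting Gaussian noise.

The factor $G_3$ is a loss-weighted sum of square roots of probabilities over a typical set, and it may itself grow with the information (see Sefidgaran et al., 2023, Appendix B.2). So (1) leaves a question open:

> *What is the best generalization guarantee that bottleneck, sensitivity and encoder information can give by themselves?*

We answer it for Gaussian nuisance variables and Gaussian noise.

Our **first contribution** is the optimal bound for a fixed encoder (Theorem 1). Up to universal constants, the worst-case gap is the root of an explicit scalar equation. Any finite sensitivity gives a polynomial rate, with no dependence on $m$ or on the width.

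Our **second contribution** is to locate the limits of Conjecture 1 and of (1) (Corollaries 1 and 2). A dimension-free $n^{-1/2}$ rate holds only up to a critical sensitivity. The dependence on the bottleneck is exponential at every positive sensitivity, and we find the exact exponent.

Our **third contribution** is the optimal bound for a learned encoder (Theorem 2).

## 2 Preliminaries

**Notation.** The label $Y\in[K]$, $K\ge2$, has law $\pi$. The input is $X=\chi(Y,\xi)$, where the nuisance vector $\xi\sim\mathcal N(0,I_m)$ is independent of $Y$. An encoder $\phi$ takes values in $\mathbb R^d$, and the representation is
$$Z=\phi(X)+N,\qquad N\sim\mathcal N(0,I_d).$$
Other noise levels reduce to this one by rescaling.

From an i.i.d. sample $s=((x_i,y_i))_{i=1}^n$, a possibly randomized algorithm returns an encoder $\phi^s$ and an arbitrary decoder $g^s$. All maps are jointly measurable. For a loss $\ell$ with values in $[0,1]$, the gap is
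$$\Delta(s)=\mathbb E_{X,Y,N}\,\ell\big(g^s(\phi^s(X)+N),Y\big)-\frac1n\sum_{i=1}^n\mathbb E_N\,\ell\big(g^s(\phi^s(x_i)+N),y_i\big).$$

We write $\gamma$ for the standard normal density in any dimension, $\Phi$ for the normal distribution function, and $G,G'$ for independent standard normal scalars. The letters $c,C,c_1$ denote positive universal constants.

**Presumption.** Let $h,\kappa>0$. An encoder is *admissible* if, for every class $y$,
$$I(X;Z\mid Y=y)\le h\qquad\text{and}\qquad \xi\mapsto\phi(\chi(y,\xi))\ \text{ is $\kappa$-Lipschitz in the Euclidean norms}.$$
This differs from (1) in two ways. The bottleneck is imposed class by class. Also, $\kappa$ measures how the representation moves, whereas the sensitivity in (1) measures how its log-probability moves.

Our object of study is
$$\Delta^*(n,K,h,\kappa,b)=\sup\ \mathbb E\,\Delta(S).$$
The supremum runs over all $m,d,\pi,\chi,\ell$ and all algorithms for which $\phi^S$ is almost surely admissible and $I(\phi^S;S)\le b$. It is the smallest valid bound on the expected gap that uses only these five numbers.

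## 3 Main Results

A *ramp* is a random variable $R=\min\{u,(r+\kappa G')_+\}$ with $r\in\mathbb R$ and $u\ge0$. Define
$$B_R=\frac{R^2}{2}+RG,\qquad M(\tau)=\sup_{\text{ramps }R:\ \mathbb ER^2\le2h}\ \mathbb E\min\{1,e^{B_R}/\tau\}.$$
By dominated convergence, allowing $u=\infty$ or $r=\pm\infty$ does not change $M$.

The function $M$ is nonincreasing and $\tau M(\tau)$ is nondecreasing, so $M$ is continuous. Hence for each $\nu>0$ there is a unique $\varepsilon(\nu)\in(0,1]$ with
$$\varepsilon(\nu)=M\big(\nu\,\varepsilon(\nu)\big).\tag{2}$$
Taking $R=0$ gives
$$M(\tau)\ge\min\{1,1/\tau\},\qquad \varepsilon(\nu)\ge\min\{1,\nu^{-1/2}\}.\tag{3}$$
For $\lambda\in(0,1]$ with $\lambda(1+\lambda)\kappa^2<1$, we also define
$$Q_\lambda=\Big(\frac Kn\Big)^{\lambda/(1+\lambda)}\exp\Big(\frac{\lambda h}{1-\lambda(1+\lambda)\kappa^2}\Big).$$

### 3.1 Encoder independent of the training data

In this subsection, $\Delta^*$ stands for $\Delta^*(n,K,h,\kappa,0)$.

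**Theorem 1.** *Let $n\ge1$, $K\ge2$ and $h,\kappa>0$.*

*(a) We have*
$$c\,\varepsilon(n/K)\le\Delta^*\le C\,\varepsilon(n/K).$$
*The lower bound is attained with the 0–1 loss and a fixed encoder for which*
$$m=d\le C\big((h+(1+\kappa^2)\ln 2n)^2+h/\kappa^2\big).$$

*(b) Fix an admissible encoder and $\lambda$ as above. With probability at least $1-\delta$, every decoder satisfies*
$$\Delta(s)\le2Q_\lambda+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

We evaluate this bound in two regimes.

**Corollary 1 (phase transition).** *Fix $K,h,\kappa$.*

1. *If $\kappa^2<1/2$, then for all sufficiently large $n$,*
$$c\,\exp\Big(\frac{h-\kappa^2/2}{1-2\kappa^2}\Big)\sqrt{\frac Kn}\ \le\ \Delta^*\ \le\ 2\exp\Big(\frac{h}{1-2\kappa^2}\Big)\sqrt{\frac Kn}.$$
*The upper bound holds for every $n$.*
2. *If $\kappa^2=1/2$, then $\sqrt n\,\Delta^*$ is bounded if and only if $h<1/8$.*
3. *If $\kappa^2>1/2$, then $\Delta^*=n^{-\beta+o(1)}$, where $\beta=\big(\sqrt{1+\kappa^2/4}-\kappa/2\big)^2<1/2$.*

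**Corollary 2 (onset of generalization).** *Fix $K,\kappa$ and $a>0$. Let $h\to\infty$ with*
$$\ln(n/K)=h+(a+o(1))\sqrt{2(1+\kappa^2)h}.$$
*Then*
$$c\,\Phi(-a)\le\liminf\Delta^*\le\limsup\Delta^*\le2e^{-a^2/2}.$$

**Explanation of Theorem 1.** Sensitivity is the right quantity to add to the bottleneck. It reduces the sample complexity from $e^{h/\epsilon}$ to $e^{h+O(\sqrt h)}$ at fixed accuracy. The correction to $h$ has size $\sqrt{(1+\kappa^2)h}$, however many nuisance variables there are.

Sensitivity cannot make the dependence on $h$ linear. In Corollary 2, the hard examples have $m=d=O_\kappa(h^2)$, use more than $e^h$ samples, and still have a constant gap. Therefore no bound of the form $\mathrm{poly}(h,m,d,\ln n)/\sqrt n$ holds for all admissible encoders, however small $\kappa$ is. This does not contradict (1), whose factors depend on the distribution. It shows that such factors must sometimes be exponentially large.

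The same examples refute Conjecture 1 for noisy representations, since for $K=2$ they satisfy $I(X;Z)\le h$. Theorem 1(b) with $\lambda=1$ repairs it: for $\kappa^2<1/2$, the term $e^{h}$ becomes $e^{2h/(1-2\kappa^2)}$. By Corollary 1, this coefficient of $h$ is optimal, and for $\kappa^2>1/2$ no function of $h$ can take its place. For example, at $\kappa=1$ the rate exponent is $(3-\sqrt5)/2\approx0.38$.

### 3.2 Encoder learned with the training data

**Theorem 2 (Main Theorem).** *Let $\bar\kappa=\min\{1,\kappa\}$ and $b\ge0$. For every $\lambda$ as above,*
$$\Delta^*(n,K,h,\kappa,b)\le2Q_\lambda+\bar\kappa\sqrt{\frac b{2n}}.\tag{4}$$
*If $h\ge\bar\kappa^2/2$, and in particular if $h\ge1/2$, then*
$$c\ \le\ \frac{\Delta^*(n,K,h,\kappa,b)}{\varepsilon(n/K)+\min\{1,\bar\kappa\sqrt{b/n}\}}\ \le\ C.\tag{5}$$

**Explanation of Theorem 2.** In (1), the two kinds of information are added. In the optimal bound they have different prices. A nat of encoder information adds about $\bar\kappa^2/\epsilon^2$ samples, while a nat in the representation multiplies the required sample size by a constant. Low sensitivity also discounts the encoder term. No conditional entropy $H(\phi^S|S)$ appears, whereas it is part of $G_2$ in (1).

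## 4 Extensions

### 4.1 Other nuisance distributions

The proofs of Theorem 1(b) and of (4) use the law of $\xi$ only through the log-Sobolev inequality $\mathrm{Ent}(f^2)\le2\,\mathbb E|\nabla f|^2$, which tensorizes. Both bounds therefore hold for every nuisance law that satisfies this inequality.

### 4.2 Binning cannot replace noise

Binning and noise injection both make the mutual information finite. With binning, however, bounded Lipschitz sensitivity gives no polynomial rate.

**Proposition 1.** *Replace $Z=\phi(X)+N$ by the coordinatewise floor $Z=\lfloor\phi(X)\rfloor$. For all $n\ge1$, $h\ge1$ and $\kappa>0$, there are a binary classification problem, a fixed admissible encoder and a learned decoder with*
$$\mathbb E\Delta(S)\ge c\min\{1,h/\ln(4n)\}.$$

The proof realizes a heavy-tailed distribution, of the kind used by Hafez-Kolahi et al. (2019), through small movements near a corner shared by many bins.

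## 5 Proof Sketch

Complete proofs are in Appendix A.

### 5.1 Proof Sketch of Theorem 1

**Step 1.** Fix a class. Let $D(x)$ be the divergence from $\mathcal N(x,I)$ to the law of $Z$ in that class. We show that $\sqrt{2D}$ is 1-Lipschitz. So $\sqrt{2D(\phi(X))}$ is a $\kappa$-Lipschitz function of $\xi$ with second moment at most $2h$.

**Step 2.** Given the input, the information density is a concave function of the noise. Ehrhard's inequality bounds its upper tail by a constant times that of $\mathcal N(D,2D)$.

**Step 3.** Gaussian isoperimetry shows that a ramp is the worst law for $\sqrt{2D}$, up to a constant. A truncation argument then bounds the gap of all decoders at once.

**Step 4.** Conversely, let $\phi(X)$ have a ramp as its length and a uniformly random direction. A kernel decoder trained on random labels attains the bound.

### 5.2 Proof Sketch of Theorem 2

For a fixed encoder and fixed labels, our bound on the gap fluctuates on the scale $\bar\kappa/\sqrt n$. A change of measure gives the encoder term. An encoder that stores $\lfloor b\rfloor$ signs of the empirical input–label correlation matches it.

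## 6 Related Works

Under an entropy constraint alone, empirical distributions converge at the worst-case rate $h/\ln n$ (Han et al., 2015). Hafez-Kolahi et al. (2019) proved the corresponding bounds for learning. The nuisance model, and the idea of using sensitivity to concentrate information, come from Kawaguchi et al. (2023). Other bounds for representations use different quantities, such as description lengths of latent variables (Sefidgaran et al., 2023) or divergences between training and test representations (He and Goldfeld, 2024).

The closest rates concern Gaussian-smoothed empirical measures. Goldfeld et al. (2020) prove total variation convergence at rate $e^{O(d)}/\sqrt n$ for subgaussian laws. Thus each fixed instance eventually has the parametric rate, and our hard instances must depend on $n$. They also bound the $\chi^2$ mutual information by $e^{O(d)}$ when the subgaussian constant is below $1/2$. Under our stronger concentration assumption and for $\kappa^2<1/2$, inequality (8) below gives the dimension-free bound $e^{2h/(1-2\kappa^2)}-1$. Block et al. (2022) find a different transition, for Wasserstein and KL convergence in fixed dimension.

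Several steps adapt known methods.

- The truncation in Lemma 4 is the soft-covering argument (Hayashi, 2006; Cuff, 2013). The change of measure is that of Xu and Raginsky (2017).
- Bubeck and Sellke (2021) use Lipschitz concentration to shrink complexity terms, as we do with $\bar\kappa$.
- Paouris and Valettas (2018) apply Ehrhard's inequality to deviations of convex functions. For bounded signals, Lemma 2(a) also follows from Theorem 1 of Chen (2023).
- The sign-change arguments follow Karlin and Novikoff (1963), and the passage from generalized moments to tails follows Pinelis (1998).
- Lemma 5 is a simple case of the estimates of Klass (1980).

## 7 Conclusion

We have determined the best bound obtainable from bottleneck, sensitivity and encoder information in the Gaussian nuisance model. Bounded sensitivity restores the conjectured sample complexity $e^{h}$ to first order in the exponent, and it can do no more. The lower bounds are worst-case statements that use random labels. They leave room for better bounds that use the structure of the task or of the decoder.

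## Appendix A: Proofs

### A.1 Standard Results

Let $\xi$ be standard Gaussian, and let $f$ be real-valued and $L$-Lipschitz. The first fact below is due to Ehrhard (1983). The others, along with McDiarmid's inequality, are in Boucheron et al. (2013).

- **Ehrhard.** For nonempty open convex sets $A_0,A_1$ and $\theta\in(0,1)$,
$$\Phi^{-1}\mathbb P(\xi\in\theta A_0+(1-\theta)A_1)\ge\theta\,\Phi^{-1}\mathbb P(\xi\in A_0)+(1-\theta)\,\Phi^{-1}\mathbb P(\xi\in A_1).$$
- **Isoperimetry.** If $\mathbb P(f(\xi)\le v)\ge\Phi(a)$, then $\mathbb P(f(\xi)\le v+Lt)\ge\Phi(a+t)$ for $t\ge0$.
- **Log-Sobolev.** The law of $\xi$ satisfies the inequality of Section 4.1. That inequality implies $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2L^2/2}$.
- **Khintchine.** For independent uniform signs $\eta_i$ and real $a_i$, we have $\mathbb E|\sum\eta_ia_i|\ge(\sum a_i^2/2)^{1/2}$.

### A.2 Proofs of Key Lemmas

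Let $V$ be a random vector in $\mathbb R^d$, independent of $N$, and let $q$ be the density of $V+N$. Define
$$\imath(x,z)=\ln\frac{\gamma(z-x)}{q(z)},\qquad D(x)=\mathbb E\,\imath(x,x+N)\ge0.$$
Then $\mathbb ED(V)=I(V;V+N)$. Moreover,
$$\imath(x,z)=\langle x,z\rangle-\frac{|x|^2}2-\psi(z),\qquad\psi(z)=\ln\mathbb E\,e^{\langle z,V\rangle-|V|^2/2}.\tag{6}$$
The function $\psi$ is convex and lies between an affine function and $|z|^2/2$. In particular, $\imath(x,x+N)$ is integrable.

#### A.2.1 Sensitivity of the information

**Lemma 1.** *The function $\sqrt{2D}$ is 1-Lipschitz.*

*Proof.* By (6), $D(x)-|x|^2/2=-\mathbb E\psi(x+N)$ is finite and concave. So for each $x$ there is a vector $v$ with
$$0\le D(x+w)\le D(x)+\langle v,w\rangle+|w|^2/2\qquad\text{for all }w.$$
Taking $w=-v$ gives $|v|\le\sqrt{2D(x)}$. Hence $2D(x+w)\le(\sqrt{2D(x)}+|w|)^2$. ∎

#### A.2.2 Comparison with a Gaussian information density

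**Lemma 2.** *Fix $x$. Let $D=D(x)$, $A=\imath(x,x+N)$ and $B=D+\sqrt{2D}\,G$. Then:*

*(a) $\mathbb Ee^{\lambda A}\le e^{\lambda(1+\lambda)D}$ for all $\lambda>0$;*

*(b) $\mathbb P(A>t)\le14\,\mathbb P(B>t)$ for all $t\in\mathbb R$.*

*Proof.* If $D=0$, then $A=B=0$. Assume $\sigma=\sqrt{2D}>0$, and put $f(t)=\mathbb P(A>t)-\mathbb P(B>t)$. We have $\mathbb EA=\mathbb EB=D$ and $\mathbb Ee^{-A}=\mathbb Ee^{-B}=1$. Therefore
$$\int f(t)\,dt=\int e^{-t}f(t)\,dt=0,\tag{7}$$
and both integrals converge absolutely.

By (6), $A$ is a concave function of $N$. Ehrhard's inequality, applied to its superlevel sets, shows that $t\mapsto\Phi^{-1}\mathbb P(A>t)$ is concave where $\mathbb P(A>t)>0$. The corresponding function for $B$ is affine. Hence $\{f>0\}$ is an interval.

Suppose that $f$ is not zero almost everywhere. By (7), the interval has positive length and is not $\mathbb R$. It is not a half-line with endpoint $t_0$ either, because then $(e^{-t}-e^{-t_0})f(t)$ would have constant sign and integral zero. So it has finite endpoints $t_0<t_1$.

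Let $k\ge0$ be convex on $(0,\infty)$, and let $l$ be the affine function that agrees with $k$ at $e^{-t_0}$ and $e^{-t_1}$. Then $(k-l)(e^{-t})f(t)\le0$ for every $t$. Integrating and using (7) gives
$$\mathbb EF(A)\le\mathbb EF(B),\qquad\text{where }F(t)=\int_{-\infty}^tk(e^{-v})\,dv.$$
This conclusion also holds if $f=0$ almost everywhere. The choice $k(v)=\lambda v^{-\lambda}$ proves (a).

For (b), write $t=D+\sigma a$. If $a<1$, then $14\,\Phi(-a)>1$, so assume $a\ge1$. Let $\omega(v)=v-1+e^{-v}$ for $v>0$, and $\omega(v)=0$ otherwise. For any $t'$, the function $F(v)=\omega(v-t')$ is allowed above, with $k(v)=(1-e^{t'}v)_+$.

The function $\omega$ is nondecreasing, while $\omega(v)/v^2=\int_0^1(1-w)e^{-vw}dw$ is nonincreasing for $v>0$. Hence $\omega(\alpha v)\le\max\{1,\alpha^2\}\,\omega(v)$ for $\alpha,v>0$.

Take $t'=t-\sigma/a$ and substitute $G=a+v/a$. Then $B-t'=(1+v)\sigma/a$ and $\gamma(a+v/a)\le\gamma(a)e^{-v}$. Markov's inequality gives
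$$\mathbb P(A>t)\le\frac{\mathbb E\,\omega(B-t')}{\omega(\sigma/a)}\le\frac{\gamma(a)}a\int_{-1}^\infty\max\{1,(1+v)^2\}e^{-v}dv=(e+4)\frac{\gamma(a)}a.$$
Finally, $\Phi(-a)\ge a\gamma(a)/(1+a^2)\ge\gamma(a)/(2a)$. ∎

#### A.2.3 Ramps are extremal

Write $\mu_\tau(D)=\mathbb E\min\{1,e^{D+\sqrt{2D}G}/\tau\}$ for $D\ge0$.

**Lemma 3.** *Let $\rho:\mathbb R^m\to[0,\infty)$ be $\kappa$-Lipschitz with $\mathbb E\rho(\xi)^2\le2h$. Then:*

*(a) $\mathbb Ee^{\theta\rho^2/2}\le\exp\big(\theta h/(1-\theta\kappa^2)\big)$ for $0<\theta<\kappa^{-2}$;*

*(b) $\mathbb E\mu_\tau(\rho^2/2)\le2e^4M(\tau)$ for all $\tau>0$.*

*Proof.* Part (a) is due to Aida et al. (1994), and we recall the argument. By truncation, assume that $\rho$ is bounded. Let $H(\theta)=\mathbb Ee^{\theta\rho^2/2}$. The log-Sobolev inequality for $e^{\theta\rho^2/4}$ gives $\theta H'-H\ln H\le\kappa^2\theta^2H'$. So $(\theta^{-1}-\kappa^2)\ln H(\theta)$ is nonincreasing. Its limit at zero is $\mathbb E\rho^2/2\le h$.

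For (b), let $t=\ln\tau$ and $\mu=\mu_\tau$. If $t\le4$, the claim follows from (3). Assume $t>4$.

*Convexity of $\mu$ on $[0,t-4]$.* Let $p(D,t)$ be the density of $\mathcal N(D,2D)$ at $t$, and let
$$P(D,t)=\int_0^\infty e^{-v}p(D,t-v)\,dv.$$
The function $p$ solves $\partial_Dp=(\partial_t^2-\partial_t)p$. So do $P$ and $\mu$, which are convolutions of $p$ in $t$. Also $\partial_t\mu=-P$ and $\partial_tP=p-P$. Consequently,
$$\partial_D\mu=2P-p,\qquad\partial_D^2\mu=4P-4p+3\partial_tp-\partial_t^2p.$$
Put $\alpha=1/(2D)$ and $w=\alpha(t-D)$. Then $\partial_tp=-wp$ and $\partial_t^2p=(w^2-\alpha)p$. By Jensen's inequality,
$$\frac Pp=\int_0^\infty e^{-v}e^{wv-\alpha v^2/2}dv\ge e^{w-\alpha}.$$
For $0<D\le t-4$ we have $w\ge4\alpha$. Using $e^x\ge1+x+x^2/2$ for $x\ge0$, we obtain
$$\frac{\partial_D^2\mu}{p}\ge(w-3\alpha)+\big(2(w-\alpha)^2-w^2\big)\ge0.$$
Convexity extends to $D=0$ by continuity.

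*Clipping.* Let $u=\sqrt{2(t-4)}$ and $\tilde\rho=\min\{\rho,u\}$. Since $\mu\le1$ and $\mu(t-4)\ge e^{-4}/2$, we have $\mu(\rho^2/2)\le2e^4\mu(\tilde\rho^2/2)$.

*Comparison.* Choose $r\in[-\infty,\infty]$ so that $R=\min\{u,(r+\kappa G')_+\}$ satisfies $\mathbb ER^2=\mathbb E\tilde\rho^2$. If $r$ is infinite, then $R$ and $\tilde\rho$ equal the same constant and we are done.

Otherwise, $\mathbb P(R\le v)=\Phi((v-r)/\kappa)$ for $0\le v<u$. By isoperimetry, once $\mathbb P(\tilde\rho\le v)\ge\mathbb P(R\le v)$ holds at some such $v$, it holds at all larger $v$. Hence
$$f(x)=\mathbb P(\tilde\rho^2/2>x)-\mathbb P(R^2/2>x)$$
is first nonnegative and then nonpositive on $[0,t-4]$. Its integral is zero. Since $\mu'$ is nondecreasing, $\int\mu'f\le0$. That is,
$$\mathbb E\mu(\tilde\rho^2/2)\le\mathbb E\mu(R^2/2)\le M(\tau).\qquad∎$$

Now fix an admissible encoder and a class $y$, and take $V=\phi(\chi(y,\xi))$. Denote the resulting $q$ and $\imath$ by $q_y$ and $\imath_y$, and set
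$$M_y(\tau)=\mathbb E\min\{1,e^{\imath_y(V,V+N)}/\tau\}.$$
By Lemma 1, $\rho=\sqrt{2D(V)}$ satisfies the hypotheses of Lemma 3. Parts (a) of Lemmas 2 and 3 give, for every allowed $\lambda$,
$$\tau^\lambda M_y(\tau)\le\mathbb Ee^{\lambda\imath_y(V,V+N)}\le\exp\Big(\frac{\lambda(1+\lambda)h}{1-\lambda(1+\lambda)\kappa^2}\Big).\tag{8}$$
The function $t\mapsto\min\{1,e^t/\tau\}$ increases from zero, so parts (b) give
$$M_y(\tau)\le28e^4M(\tau).\tag{9}$$

#### A.2.4 From the information density to the gap

Let $\nu=n/K$, and define
$$\Gamma(\phi,s)=\frac12\sum_y\int\Big|\pi_yq_y(z)-\frac1n\sum_{i:y_i=y}\gamma(z-\phi(x_i))\Big|\,dz.$$
This is the total variation distance between the population and training laws of $(Z,Y)$. Thus $\Delta(s)\le\Gamma(\phi^s,s)\le1$ for every decoder.

**Lemma 4.** *Let $\epsilon>0$ and $L\ge1$. Suppose that $M_y(\nu\epsilon)\le L\epsilon$ for all admissible encoders and all $y$. If $\phi^S$ is admissible and $I(\phi^S;S)\le b$, then*
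$$\mathbb E\,\Gamma(\phi^S,S)\le\frac32L\epsilon+\frac1{2\sqrt\nu}+\bar\kappa\sqrt{\frac b{2n}}.$$

*Proof.* First fix $\phi$ and condition on the labels. Let $n_y$ be the class counts, and let $\bar\Gamma$ be the conditional mean of $\Gamma$. Put $\tau=\nu\epsilon$.

For fixed $y$ and $z$, the variables $W_i=e^{\imath_y(\phi(x_i),z)}$ with $y_i=y$ are i.i.d. with mean one. Splitting them at $\tau$ gives
$$\mathbb E\Big|\sum_{i:y_i=y}(W_i-1)\Big|\le\sqrt{n_y\,\mathbb E[W^2;W\le\tau]}+2n_y\,\mathbb E[W;W>\tau].$$
The variable $W$ is the density of the joint law of $(V,V+N)$ with respect to the product of its marginals. So integrating against $q_y(z)$ and applying Jensen's inequality bounds the right side by $\sqrt{n_y\tau M_y(\tau)}+2n_yM_y(\tau)$. Since $\sum_y\sqrt{n_y}\le\sqrt{Kn}$,
$$\bar\Gamma\le\frac12\sum_y\Big|\pi_y-\frac{n_y}n\Big|+\frac12(\sqrt L+2L)\epsilon.$$
This bound does not depend on $\phi$. Its first term has mean at most $\frac12\sum_y\sqrt{\pi_y/n}\le1/(2\sqrt\nu)$.

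Given the labels, $\Gamma$ has bounded differences $1/n$ as a function of $\xi_1,\dots,\xi_n$. It is also $\kappa/(2\sqrt n)$-Lipschitz, because $\mathcal N(x,I)$ and $\mathcal N(x',I)$ are within $|x-x'|/2$ in total variation. Hence, for every admissible $\phi$,
$$\mathbb E_S\,e^{\theta(\Gamma-\bar\Gamma)}\le e^{\theta^2\bar\kappa^2/(8n)}.$$
For the learned encoder, the Donsker–Varadhan inequality now gives $\theta\,\mathbb E(\Gamma-\bar\Gamma)\le b+\theta^2\bar\kappa^2/(8n)$. Optimizing over $\theta>0$ finishes the proof. ∎

#### A.2.5 A lower bound for random signed sums

**Lemma 5.** *Let $U_1,\dots,U_n\ge0$ be i.i.d., and let $\eta_i$ be independent uniform signs, independent of the $U_i$. Then*
$$\mathbb E\Big|\sum_i\eta_iU_i\Big|\ge\frac14\min\big\{1,\ n\,\mathbb E\min\{U_1^2,U_1\}\big\}.$$

*Proof.* Let $A=\mathbb E(\sum_iU_i^2)^{1/2}$. By Khintchine's inequality, the left side is at least $A/\sqrt2$. This suffices if $A\ge1/2$. Otherwise, Markov's inequality gives $\mathbb P(\sum_{j\ne i}U_j^2\le1)\ge1/2$. By independence, with $0/0=0$,
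$$A=\sum_i\mathbb E\frac{U_i^2}{(\sum_jU_j^2)^{1/2}}\ge\frac n2\,\mathbb E\frac{U_1^2}{\sqrt{1+U_1^2}}\ge\frac n{2\sqrt2}\,\mathbb E\min\{U_1^2,U_1\}.\qquad∎$$

### A.3 Completing the Upper Bounds in Theorems 1 and 2

If $\nu<1$, then $\varepsilon(\nu)=1$ and $Q_\lambda\ge1$, so the bounds are trivial. Let $\nu\ge1$.

By (2) and (9), Lemma 4 applies with $\epsilon=\varepsilon(\nu)$ and $L=28e^4$. Together with (3) and $\Gamma\le1$, this proves the upper bounds in Theorem 1(a) and (5).

By (8), $M_y(\nu Q_\lambda)\le Q_\lambda$. Also $Q_\lambda\ge\nu^{-1/2}$. Lemma 4 with $L=1$ therefore proves (4).

For a fixed encoder, the same argument gives $\mathbb E\Gamma\le2Q_\lambda$. Changing one pair $(x_i,y_i)$ changes $\Gamma$ by at most $1/n$, so McDiarmid's inequality proves Theorem 1(b). ∎

### A.4 Completing the Lower Bound in Theorem 1

Let $\varepsilon=\varepsilon(\nu)$ and $\tau=\nu\varepsilon$. Set
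$$a=\sqrt{2\ln(16/\varepsilon)},\qquad u=\sqrt{2h}+\kappa a,\qquad T=u+a,\qquad k=\big\lceil\max\{T^4,5u^2/\kappa^2\}\big\rceil.$$
Then $k\ge30$ and $T^2/k\le1/2$. We take $m=d=k+1$. Since $\varepsilon\ge n^{-1/2}$ by (3), this satisfies the stated bound on the dimension.

**The ramp.** By (2), there is a ramp with $\mathbb ER^2\le2h$ and $\mathbb E\min\{1,e^{B_R}/\tau\}\ge3\varepsilon/4$. Gaussian concentration gives $\mathbb P(R>u)\le\varepsilon/16$ and $\mathbb P(|G|>a)\le\varepsilon/8$. After replacing $R$ by $\min\{R,u\}$, we therefore have
$$\mathbb E\big[\min\{1,e^{B_R}/\tau\};\ |R+G|\le T\big]\ge\varepsilon/2.\tag{10}$$
Write $R=\rho(G')$, where $\rho:\mathbb R\to[0,u]$ is $\kappa$-Lipschitz.

**The encoder.** For $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^k$, define
$$V(\xi)=\rho(\xi_0)\,\varsigma(|\xi'|)\,\frac{\xi'}{|\xi'|},\qquad\varsigma(t)=\sin\min\Big\{\frac{\kappa t}u,\frac\pi2\Big\},\tag{11}$$
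with $V=0$ when $\xi'=0$.

This map is locally Lipschitz, and its derivative splits into two orthogonal blocks almost everywhere. Changes in $\xi_0$ and $|\xi'|$ move $V$ radially, with squared operator norm
$$(\rho'\varsigma)^2+(\rho\varsigma')^2\le\kappa^2\varsigma^2+\kappa^2(1-\varsigma^2)=\kappa^2.$$
Tangential changes in $\xi'$ move $V$ tangentially, by the factor $\rho\varsigma/|\xi'|\le\kappa$. So $V$ is $\kappa$-Lipschitz.

Let $J=\lfloor K/2\rfloor$, and let $Y=(j,\eta)$ be uniform on $[J]\times\{\pm1\}$. If $K$ is odd, the remaining class has probability zero and copies the input law of another class. Let
$$X=(j,\xi),\qquad\phi(X)=(2j,V(\xi)).$$
Comparing with a standard Gaussian centered at $(2j,0)$ gives $I(X;Z|Y=y)\le\mathbb E|V|^2/2\le h$. Thus $\phi$ is admissible.

**The decoder.** For the training points, put
$$W_i(z)=e^{\langle z,V(\xi_i)\rangle-|V(\xi_i)|^2/2},\qquad H_j(z)=\sum_{i:j_i=j}\eta_iW_i(z).$$
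On input $(z_0,z)$, the decoder finds the $\hat\jmath\in[J]$ for which $2\hat\jmath$ is closest to $z_0$. It outputs $(\hat\jmath,\operatorname{sign}H_{\hat\jmath}(z))$, with $\operatorname{sign}0=1$. Let $p_j\ge\mathbb P(|G|<1)\ge1/2$ be the probability that it recovers a true index $j$.

Since $\eta$ is independent of $X$, the population accuracy is $\sum_jp_j/(2J)$. The density of the noisy $V(\xi_i)$ is $\gamma W_i$, so the training accuracy is
$$\frac1n\sum_ip_{j_i}\int\gamma\,W_i\,\frac{1+\eta_i\operatorname{sign}H_{j_i}}2=\frac1{2n}\sum_ip_{j_i}+\frac1{2n}\sum_jp_j\int\gamma\,|H_j|.$$
The first term on the right has mean equal to the population accuracy. Therefore
$$\mathbb E\Delta(S)\ge\frac1{4n}\sum_{j=1}^J\int\gamma(z)\,\mathbb E|H_j(z)|\,dz.\tag{12}$$

**The size of $H_j$.** Fix $z$ in the shell $k\le|z|^2\le2k$. This shell has Gaussian measure at least $c$, since its measure is positive for each $k$ and tends to $1/2$.

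The direction $\Theta=\xi'/|\xi'|$ is uniform on the sphere and independent of $(\xi_0,|\xi'|)$. The density of $\langle z,\Theta\rangle$ at $v$ is
$$\frac{\alpha_k}{|z|}\Big(1-\frac{v^2}{|z|^2}\Big)^{(k-3)/2},$$
where the normalizing constant satisfies $\alpha_k\ge c\sqrt k$. We have $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$, and $k\ge T^4$. So for $|v|\le T$ this density is at least
$$c\,(1-v^2/k)^{k/2}\ge c\,e^{-v^2/2-v^4/(2k)}\ge c_1\gamma(v).$$

By Chebyshev's inequality, $|\xi'|^2\ge k/2$ with probability at least $1/2$. On this event $\varsigma(|\xi'|)=1$, because $k\ge5u^2/\kappa^2$. Using $\gamma(v)e^{Rv-R^2/2}=\gamma(v-R)$, substituting $v=R+G$ and applying (10), we get
$$\mathbb E\min\Big\{\frac{W_1(z)^2}{\tau^2},\frac{W_1(z)}\tau\Big\}\ge\frac{c_1}{2\tau}\,\mathbb E\int_{-T}^T\gamma(v-R)\min\Big\{1,\frac{e^{Rv-R^2/2}}\tau\Big\}dv\ge\frac{c_1\varepsilon}{4\tau}=\frac{c_1}{4\nu}.$$

Apply Lemma 5 to $U_i=\mathbf 1\{j_i=j\}W_i(z)/\tau$. Here $n\,\mathbb E\min\{U_1^2,U_1\}\ge c_1K/(4J)\ge c_1/2$. Hence $\mathbb E|H_j(z)|\ge c\tau$ throughout the shell. By (12),
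$$\mathbb E\Delta(S)\ge c\,\frac{J\tau}n=c\,\frac JK\,\varepsilon\ge\frac c3\,\varepsilon.\qquad∎$$

### A.5 Completing the Lower Bound in Theorem 2

The example above gives $\Delta^*\ge c\,\varepsilon(\nu)$ for every $b$. If $b<1$, this suffices, because $\bar\kappa\sqrt{b/n}\le n^{-1/2}\le\varepsilon(\nu)$.

Let $b\ge1$ and $m=\lfloor b\rfloor$. Take $X=\xi$ and a uniform label $\eta\in\{\pm1\}$. Any other classes have probability zero. Define
$$T=\frac1{\sqrt n}\sum_i\eta_i\xi_i,\qquad w=\frac{\operatorname{sign}T}{\sqrt m},\qquad\phi^S(x)=\bar\kappa\langle w,x\rangle,\qquad g^S=\operatorname{sign}.$$
Then $I(\phi^S;S)\le m\ln2\le b$. The encoder is $\bar\kappa$-Lipschitz, and its bottleneck is $\frac12\ln(1+\bar\kappa^2)\le h$. The population accuracy is $1/2$.

For each $i$, we can write $\eta_i\xi_i=T/\sqrt n+\sqrt{1-1/n}\,\zeta$, with $\zeta$ standard Gaussian and independent of $T$. Let $a=\bar\kappa\sqrt{m/(2n)}$. The expected training accuracy is
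$$\mathbb E\,\Phi\bigg(\frac{\bar\kappa\|T\|_1/\sqrt{mn}}{\sqrt{1+\bar\kappa^2(1-1/n)}}\bigg)\ge\mathbb E\,\Phi\Big(\frac{a\|T\|_1}m\Big)\ge\mathbb E\,\Phi(a|G|)\ge\frac12+\frac{\min\{1,a\}}4.$$
The last two steps use the concavity of $\Phi$ on $[0,\infty)$ and $\mathbb E\Phi(|G|)=3/4$. Since $a\ge\frac12\bar\kappa\sqrt{b/n}$, the better of the two examples proves (5). ∎

### A.6 Proof of Corollary 1

By Theorem 1(a), it suffices to study $\varepsilon=\varepsilon(\nu)$. Choose $r_h$ so that $R_h=(r_h+\kappa G')_+$ satisfies $\mathbb ER_h^2=2h$.

By (3), $\tau=\nu\varepsilon\to\infty$ as $n\to\infty$. Exchanging two suprema and using monotone convergence gives
$$\nu\varepsilon^2=\tau M(\tau)=\sup_R\mathbb E\min\{\tau,e^{B_R}\}\ \longrightarrow\ \Lambda:=\sup_R\mathbb Ee^{R^2}.$$

We claim that $\Lambda=\mathbb Ee^{R_h^2}$. A nonzero feasible ramp $R$ with cap $u$ has the same second moment as some $R'=(r'+\kappa G')_+$. Here $r'\le r_h$, and $r'$ is at most the offset of $R$. Thus $\mathbb P(R>v)-\mathbb P(R'>v)$ is nonnegative for $v<u$ and nonpositive for $v\ge u$. As in Lemma 3, convexity gives $\mathbb Ee^{R^2}\le\mathbb Ee^{R'^2}\le\mathbb Ee^{R_h^2}$. The reverse inequality follows by capping $R_h$ at $u\to\infty$.

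*Part 1.* The upper bound is (4) with $\lambda=1$. For the lower bound, we show that
$$\Lambda\ge\frac12\exp\Big(\frac{2h-\kappa^2}{1-2\kappa^2}\Big).$$
If $2h\le\kappa^2$, this follows from $\Lambda\ge1$. Otherwise $r=\sqrt{2h-\kappa^2}$ is feasible, and
$$\Lambda\ge\mathbb Ee^{(r+\kappa G')_+^2}\ge\tfrac12\,\mathbb Ee^{(r+\kappa G')^2}=\tfrac12(1-2\kappa^2)^{-1/2}e^{r^2/(1-2\kappa^2)}.$$

*Part 2.* When $\kappa^2=1/2$, the integrand $\gamma(v)e^{(r_h+\kappa v)_+^2}$ is a constant multiple of $e^{2r_h\kappa v}$ for large $v$. So $\Lambda<\infty$ exactly when $r_h<0$. This means $2h<\mathbb E(\kappa G')_+^2=1/4$.

*Part 3.* Let $\lambda_*\in(0,1)$ solve $\lambda_*(1+\lambda_*)\kappa^2=1$, and put $\beta=\lambda_*/(1+\lambda_*)$. Then $\kappa\sqrt\beta=1-\beta$, which gives the stated formula. Letting $\lambda\uparrow\lambda_*$ in (4) proves the upper bound.

For the lower bound, let $v=(G'+r_h/\kappa,\ G)$. When $v_1>0$,
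$$B_{R_h}=\frac12\,v^\top\begin{pmatrix}\kappa^2&\kappa\\\kappa&0\end{pmatrix}v.$$
The eigenvalues of this matrix are $1/\lambda_*$ and $-\kappa^2\lambda_*$. The first has eigenvector $(1,\kappa\lambda_*)$. Let $w_1,w_2$ be the coordinates of $v$ in the corresponding orthonormal basis. They are independent normal variables with unit variance and fixed means.

For large $t$, the event
$$w_1\ge\sqrt{2\lambda_*t+\kappa^2\lambda_*^2},\qquad|w_2|\le1$$
implies $v_1>0$ and $B_{R_h}\ge t$. It has probability at least $e^{-\lambda_*t-O(\sqrt t)}$. Hence $M(\tau)\ge\tau^{-\lambda_*-o(1)}$. Substituting into (2) gives $\varepsilon\ge\nu^{-\beta-o(1)}$. ∎

### A.7 Proof of Corollary 2

Let $\sigma_h=\sqrt{2(1+\kappa^2)h}$ and $\lambda=a/\sigma_h$, which is allowed for large $h$. Expanding in $\lambda$ gives
$$\ln Q_\lambda=-\lambda(\ln\nu-h)+\lambda^2(1+\kappa^2)h+o(1)=-\frac{a^2}2+o(1).$$
The upper bound follows from (4).

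For the lower bound, take $R=(r+\kappa G')_+$ with $r=\sqrt{2h-\kappa^2}$. Then $B_R=h+r(\kappa G'+G)+O_{\mathbb P}(1)$, so $(B_R-h)/\sigma_h$ converges in law to $\mathcal N(0,1)$. Therefore
$$\varepsilon(\nu)\ge M(\nu)\ge\mathbb P(B_R\ge\ln\nu)\longrightarrow\Phi(-a).$$
Theorem 1(a) completes the proof. ∎

### A.8 Proof of Proposition 1

Let $k=\lceil\log_2(2n)\rceil$ and $p=\min\{1/2,\ 0.3h/\ln(4n)\}$. Take $X=\xi$ with an independent uniform sign as the label. Let $\phi=V$ as in (11), with $u=1/2$ and a ramp that is positive with probability $p$. This encoder is $\kappa$-Lipschitz.

When the ramp is zero, $Z=0$. Otherwise, $Z$ is uniform on $\{-1,0\}^k$. Hence
$$I(X;Z|Y=y)=H(Z)\le\ln2+pk\ln2\le\ln 2+0.3h\le h.$$

Let the decoder take a majority vote in each bin. Its population accuracy is $1/2$, so its gap is
$$\frac1{2n}\sum_z\Big|\sum_{i:Z_i=z}\eta_i\Big|.$$
This is at least half the fraction of training points that are alone in their bin. Each point is alone with probability at least $p(1-2^{-k})(1-n2^{-k})\ge p/4$. Thus $\mathbb E\Delta(S)\ge p/8$. ∎
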